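# The Price of Linearity in Coded Cooperative Data Exchange for a Secret Key

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clients holding overlapping sets of independent uniform messages from a field of size $q$ wish to agree on one field element, with zero error and perfect secrecy. We ask by what factor the best linear protocol can exceed the best protocol in its number of public transmissions, when the number of clients is unrestricted.

We determine this factor up to absolute constants, for every finite field and every $k\ge2$. It is $\Theta(\min\{k,\sqrt{k\log q}\})$ if each client holds at most $k$ messages, and $\Theta(\min\{k,\sqrt{k}\,\log q\})$ if a single client is exempt from this limit. In particular, it grows like $\sqrt k$ over the binary field, where messages cannot be split. When one client holds all $m$ messages, we also characterize the optimal number of transmissions up to an additive $O(\log m)$. Finally, over every fixed field, this number is NP-hard to approximate within any constant factor.

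## I. Introduction

This paper studies how much is lost by insisting on linear transmissions when a group of clients generates a secret key (SK) from shared messages.

Csiszár and Narayan [2] related multiterminal SK generation to communication for omniscience. Courtade and Wesel [4] carried this relation over to the coded cooperative data exchange model of El Rouayheb *et al.* [3]. In that model, Courtade and Halford [1] proved that the best linear protocol for one SK makes exactly $\varrho-1$ transmissions, where $\varrho$ is the size of a minimum connected dominating edge set in the hypergraph of the network. They deduced that the linear optimum is NP-hard to compute. They also gave a network in which one client holds everything, the others hold two messages each, and splitting the messages in half saves a factor of two. They conjectured that such vector-linear protocols are themselves suboptimal.

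The asymptotic setting is now well understood. Confirming a conjecture of Mukherjee *et al.* [5], Chan [6] showed that, for a fixed network and long messages, the optimal communication rate is the value of a linear program and is attained by linear coding on split messages. In that limit, the loss due to scalar linearity is an integrality gap. Sun [7] studied a related long-message problem with one transmitter that knows everything. The work on perfect keys in [8], [9] uses linear communication.

These results suggest that splitting is the only way to improve on $\varrho-1$. If so, nothing could be gained over a prime field, and at most a factor $\log_2q$ over any field of size $q$. We therefore ask: *over a given field, what is the largest factor by which an arbitrary protocol can beat every linear one?* To our knowledge, this question has not been considered. The corresponding question for index coding was studied by Lubetzky and Stav [10].

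### Our Contributions

We answer the question, up to absolute constants, in terms of $q$ and the number $k$ of messages a client may hold. If all clients obey this limit, the factor is $\Theta(\min\{k,\sqrt{k\log q}\})$. If one client is exempt, as in the example of [1], it is $\Theta(\min\{k,\sqrt k\,\log q\})$. The term $k$ is the familiar integrality gap. The square-root terms come from concentration of measure, and the protocols attaining them do not rely on any subfield.

Three further results follow from the same methods. For networks in which one client holds all $m$ messages, we characterize the optimum over all protocols up to an additive $O(\log m)$. Over every fixed field, we show that this optimum is NP-hard to approximate within any constant factor. Over every fixed field, we also show that vector-linear protocols can be suboptimal by an unbounded factor.

In [1], the field size is assumed for technical reasons to exceed the number of clients $n$. We drop this assumption, and our square-root constructions, hardness result and separation from vector-linear protocols all make use of networks with $n>q$. If the assumption is kept, we show that the factor is $\Theta(\min\{k,\log n\})$.

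Section II describes the model. Section III treats networks in which every client has bounded storage, and proves the hardness result. Section IV treats networks with one large client, and Section V concludes.

## II. System Model and Preliminaries

We write $[m]=\{1,\dots,m\}$. Throughout, $\mathbb F$ is a field of size $q$ and $\ell=\lceil\log_2q\rceil$. For words $x,y$, let $\Delta(x,y)$ be the set of positions where they differ, and let $x_{\mathcal I}$ be the restriction of $x$ to $\mathcal I$. The *density* $\mu(\mathcal A)$ of a set of words is its probability under the uniform distribution $U$. Relative entropy $D(\cdot\|\cdot)$ is in nats. All constants hidden by $O$, $\Omega$ and $\Theta$ are absolute.

### A. System Model

A network has $n\ge2$ clients and $m$ independent messages $X=(X_1,\dots,X_m)$, each uniform on $\mathbb F$. Client $j$ holds $X_{\mathcal I_j}$, where the sets $\mathcal I_j$ are public and cover $[m]$. A client that holds every message is a *hub*.

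The hypergraph of the network has the clients as vertices and one edge for each message, consisting of the clients that hold it. A set of messages is a *connected dominating edge set* if its edges connect all the clients. We always assume that the hypergraph is connected, and let $\varrho$ be the minimum size of such a set. The network is *nontrivial* if $\varrho\ge2$, that is, if no message is held by everyone.

A *transversal* of a family of sets is a set meeting each member. If $\mathcal T$ is a transversal of $\{\mathcal I_j\}$, its edges leave at most $|\mathcal T|$ components, which can be joined by at most $|\mathcal T|-1$ further edges. Hence
$$\varrho\le 2|\mathcal T|-1.\tag{1}$$
If there is a hub, $\varrho$ equals the minimum size of a transversal.

For $1\le d<m$, let $\mathcal N(m,d)$ be the network with a hub and one further client for each $(m-d)$-subset of $[m]$. It has $\varrho=d+1$. The example of [1] is $\mathcal N(m,m-2)$.

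### B. Transmission Protocols for Secret Keys

As in [1], a protocol has $t$ rounds, with the speakers fixed in advance. In each round the speaker broadcasts one element of $\mathbb F$, which is a function of its own messages and the earlier transmissions. Let $\mathbf T(X)\in\mathbb F^t$ be the transcript. The protocol *generates a SK* $K(X)$ if $K(X)$ is uniform on $\mathbb F$, is independent of $\mathbf T(X)$, and is a function of $(X_{\mathcal I_j},\mathbf T(X))$ for every $j$.

Let $\mathsf S$ be the least $t$ for which a SK can be generated, and let $\mathsf S_{\mathrm L}$ be the least $t$ when $\mathbf T$ must be $\mathbb F$-linear. A protocol is *vector-linear* if $\mathbf T$ is linear over a subfield of $\mathbb F$.

Given a protocol that generates a SK, fix a most likely transcript $\mathbf t$. By uniformity and secrecy, for every $a\in\mathbb F$,
$$\mathcal A_a=\{x:\mathbf T(x)=\mathbf t,\ K(x)=a\}\quad\text{satisfies}\quad\mu(\mathcal A_a)\ge q^{-(t+1)}.\tag{2}$$

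The standard cut-and-paste argument of communication complexity shows that $\varrho$ acts as a minimum distance for every protocol.

**Lemma 1.** *If $\mathbf T(x)=\mathbf T(y)$ and $K(x)\ne K(y)$, then $\Delta(x,y)$ is a connected dominating edge set. In particular, $|\Delta(x,y)|\ge\varrho$.*

*Proof.* Otherwise the clients split into two nonempty groups such that no message of $\Delta(x,y)$ is held in both. Let $z$ agree with $x$ on the messages held in the first group, and with $y$ elsewhere. On input $z$, the first group holds the same values as on $x$, and the second holds the same values as on $y$. By induction on the rounds, $\mathbf T(z)=\mathbf T(x)$. The two groups then output different keys on $z$, a contradiction. ∎

### C. Linear Protocols

The first assertion below is from [1, Theorem 5 and Lemma 4]. We include a short proof to confirm that it needs no assumption on $q$.

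**Theorem 1.** *Over every field, $\mathsf S_{\mathrm L}=\varrho-1$. Moreover, every vector-linear protocol that generates a SK has at least $(\varrho-1)/\log_2q$ rounds.*

*Proof.* Order a minimum connected dominating edge set so that each message after the first shares a client with an earlier one. Let that client send the difference of the two messages. The first message is then a SK, so $\mathsf S_{\mathrm L}\le\varrho-1$.

Conversely, suppose $\mathbf T$ is linear over a subfield $\mathbb F'$ with $[\mathbb F:\mathbb F']=e\le\log_2q$. Its kernel has codimension at most $et$ in $(\mathbb F')^{em}$, so it has a systematic basis whose vectors have at most $et+1$ nonzero coordinates. By secrecy, $K$ is not constant on the kernel. Hence two kernel vectors that differ by a multiple of one basis vector have different keys. Lemma 1 gives $\varrho\le et+1$, which proves both lower bounds. ∎

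Since the empty protocol is linear, every nontrivial network has $\mathsf S\ge1$.

## III. Networks with Bounded Storage

Let $\mathsf G(k,q)$ be the supremum of $\mathsf S_{\mathrm L}/\mathsf S$ over all nontrivial networks, with any number of clients, in which each client holds at most $k$ messages. This section proves two results.

**Theorem 2.** *For every $k\ge2$ and every prime power $q$,*
$$\mathsf G(k,q)=\Theta\Big(\min\big\{k,\sqrt{k\log q}\big\}\Big).$$

**Theorem 3.** *For every fixed field and every constant $C$, it is NP-hard to approximate $\mathsf S$ within a factor $C$, even for networks with a hub.*

### A. Proof of Theorem 2

Marton's transportation inequality [11] states that any distribution $P$ on $\mathbb F^b$ can be coupled with $U$ at expected Hamming distance at most $\sqrt{bD(P\|U)/2}$. Joining two such couplings through $U$, any two distributions $P,Q$ on $\mathbb F^b$ have a coupling $(u,v)$ with
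$$\mathbb E|\Delta(u,v)|\le\sqrt{b\,\big(D(P\|U)+D(Q\|U)\big)}.\tag{3}$$

**Lemma 2.** *Suppose a protocol with $t\ge1$ rounds generates a SK, and let $\mathcal W$ be the set of messages held by its speakers. Then $\varrho\le|\mathcal W|$ and $\varrho^2\le2|\mathcal W|(t+1)\ln q$.*

*Proof.* The transcript depends only on $X_{\mathcal W}$. So does the key, since a speaker can compute it. We may therefore set the other messages to zero and regard the sets $\mathcal A_0,\mathcal A_1$ of (2) as subsets of $\mathbb F^{\mathcal W}$, with unchanged densities. The uniform distribution on each has relative entropy at most $(t+1)\ln q$. By (3), some $x\in\mathcal A_0$ and $y\in\mathcal A_1$ satisfy $|\Delta(x,y)|^2\le2|\mathcal W|(t+1)\ln q$. Since $\Delta(x,y)\subseteq\mathcal W$, Lemma 1 gives both claims. ∎

To match this bound, we need large sets that are far apart. Fix a subset of $\mathbb F$ of size $\lfloor q/2\rfloor$, and let the *weight* of a word be the number of its coordinates in that subset. The *sorted list* of $\mathbb F^b$ lists all words by increasing weight, with ties broken in a fixed way.

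**Lemma 3.** *Let $x\ne y$, and suppose the segment of the sorted list of $\mathbb F^b$ from $x$ to $y$, inclusive, has density at least $\gamma$. Then $|\Delta(x,y)|\ge\gamma\sqrt b/4$.*

*Proof.* The weight of a uniform word is binomial with parameters $b$ and $p\in[1/3,1/2]$. By Fourier inversion, each weight has probability at most
$$\frac1{2\pi}\int_{-\pi}^{\pi}\Big(1-4p(1-p)\sin^2\frac\omega2\Big)^{b/2}d\omega\le\frac1{2\pi}\int_{-\infty}^{\infty}e^{-4b\omega^2/(9\pi^2)}d\omega\le\frac2{\sqrt b}.$$
The segment contains at most $|\Delta(x,y)|+1\le2|\Delta(x,y)|$ different weights. Hence $\gamma\le4|\Delta(x,y)|/\sqrt b$. ∎

The following example contains the main idea of the construction.

**Example 1.** Let $q=2$ and consider $\mathcal N(m,d)$ with $1\le d<\sqrt m/16$. Cut the sorted list of $\mathbb F^m$ into equal quarters, numbered $0,1,2,3$. If $X$ lies in quarter $2a+\epsilon$, with $a,\epsilon\in\{0,1\}$, the hub announces $\epsilon$ and the key is $a$. These two bits are independent and uniform.

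Two words with the same transcript and different keys have a full quarter between them. By Lemma 3 they differ in more than $d$ positions, so every client can determine the key. Thus $\mathsf S=1$, whereas $\mathsf S_{\mathrm L}=d$.

Announcing the parity of a quantization interval is a known reconciliation device, used for instance in lattice-based key exchange [12]. Quantized Hamming weights also appear in function-correcting codes [13]. Over a general field, the sorted list need not divide evenly into the required number of parts. The next lemma keeps secrecy exact by using two interval lengths.

**Lemma 4.** *Let $N\ge2$ and $q^b\ge(2N+1)^2$. There is a map $\phi$ on $\{0,\dots,N-1\}\times\mathbb F^b$, taking at most $2N+1$ values, such that:*

1. *if $Y$ is uniform on $\mathbb F^b$, the distribution of $\phi(s,Y)$ does not depend on $s$;*
2. *if $\phi(s,x)=\phi(s',y)$ and $s\neq s'$, then $|\Delta(x,y)|\ge\delta$, where $\delta=\max\{1,\sqrt b/(16N+8)\}$.*

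*Proof.* Put $M=q^b/(2N+1)$, so that $M>2N$. Choose an integer $\beta\in(M-N,M]$ with $\beta\equiv q^b\pmod N$. Then $\alpha=(q^b-(N+1)\beta)/N$ is an integer, $\alpha\ge M$ and $\beta\ge M/2$. Cut the sorted list into consecutive intervals numbered $0,\dots,2N$, the even ones of length $\beta$ and the odd ones of length $\alpha$. For $x$ in interval $2u+\epsilon$, with $\epsilon\in\{0,1\}$, define
$$\phi(s,x)=\big(\epsilon,\ (s+u)\bmod(N+1-\epsilon)\big).$$
For a uniform word, $u$ is uniform modulo $N+1-\epsilon$ given $\epsilon$. This proves the first claim.

In the second claim, $x$ and $y$ lie in distinct intervals of the same parity. A whole interval, of density at least $1/(4N+2)$, lies between them, and Lemma 3 applies. ∎

*Proof of Theorem 2.* For the upper bound, take an optimal protocol, with $t=\mathsf S\ge1$. Its speakers hold at most $kt$ messages, and $t+1\le2t$. Theorem 1 and Lemma 2 give
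$$\mathsf S_{\mathrm L}\le\mathsf S\cdot\min\{k,2\sqrt{k\ln q}\}.$$

For the lower bound, the network $\mathcal N(2,1)$ has ratio $1$, which suffices when $k<49$. For $k\ge49$, put
$$r=\min\{k-1,\ell\},\quad b=\lfloor(k-1)/r\rfloor,\quad m=rb+1,\quad\theta=q^{1/r},\quad N=\lceil\theta^8\rceil.$$
Then $m\le k$ and $rb\ge(k-1)/2\ge24$. Since $r\le2\log_2q$, we have $\theta\ge\sqrt2$. It follows that $N\ge16$ and $2N+1\le3\theta^8\le\theta^{12}$. Consequently
$$(2N+1)^2\le q^b\qquad\text{and}\qquad(2N+1)^r\le q^{12}.\tag{4}$$

At most $2^rN^{r/4}\le N^{r/2}$ words of $\{0,\dots,N-1\}^r$ lie at distance less than $r/4$ from a given word. Since $N^{r/2}\ge q$, a greedy choice gives codewords $s(a)$, $a\in\mathbb F$, at pairwise distance at least $r/4$.

Let $\phi$ and $\delta$ be as in Lemma 4, put $d=\lceil r\delta/4\rceil\le rb$, and consider $\mathcal N(m,d)$. Divide the first $rb$ messages into blocks $Y_1,\dots,Y_r$ of length $b$, and let the key be $X_m$. The hub broadcasts
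$$\big(\phi(s_1(X_m),Y_1),\dots,\phi(s_r(X_m),Y_r)\big).$$
This protocol has the following properties.

- It fits in $12$ transmissions, by (4).
- Its transcript is independent of $X_m$, by the first part of Lemma 4.
- Two inputs with the same transcript and different keys differ in $X_m$, and in at least $\delta$ positions in each of at least $r/4$ blocks. They therefore differ in more than $d$ positions, so every client can determine the key.

Thus $\mathsf S\le12$ and $\mathsf S_{\mathrm L}=d$. If $r=k-1$, then $d\ge(k-1)/4$. Otherwise $r=\ell$, so $\theta\le2$ and $N\le256$. In that case $d=\Omega(r\sqrt b)=\Omega(\sqrt{k\ell})$. ∎

**Remark 1.** Fix any field and let $k$ grow. The networks above have $\mathsf S\le12$, while by Theorem 1 every vector-linear protocol needs $\Omega(\sqrt{k/\log q})$ transmissions. The conjecture in [1, Remark 3] therefore holds over every field, with an unbounded ratio, once $n$ may exceed $q$. This argument does not address the conjecture under the restriction $q>n$.

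### B. Proof of Theorem 3

We use the following theorem of Dinur, Guruswami, Khot and Regev [14]. For every $k\ge3$ and $\varepsilon>0$, given a family of $k$-subsets of $[m]$, it is NP-hard to distinguish between these two cases:

1. some transversal has size at most $(\frac1{k-1}+\varepsilon)m$;
2. every transversal has size at least $(1-\varepsilon)m$.

Take $k\ge16\ln q$ and $\varepsilon=1/k$. We may assume that the family is nonempty, so $m\ge k$. Form a network with one client for each set, together with a hub. Then $\varrho$ is the minimum size of a transversal of the family.

In the first case, $\mathsf S\le\varrho\le3m/k$. In the second case $\varrho\ge m/2$, and Lemma 2 gives
$$\mathsf S\ge\frac m{8\ln q}-1\ge\frac m{16\ln q}.$$
The ratio of the two bounds is $k/(48\ln q)$, which exceeds $C$ when $k$ is a large enough constant. ∎

## IV. Networks with One Large Client

The upper bound in Theorem 2 relied on each speaker holding few messages. This fails in the example of [1], where the only speaker is a hub. We therefore let $\mathsf G^+(k,q)$ be the supremum of $\mathsf S_{\mathrm L}/\mathsf S$ over all nontrivial networks in which every client, with at most one exception, holds at most $k$ messages.

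To determine $\mathsf G^+$, we first describe $\mathsf S$ without reference to protocols.

**Definition 1.** A set of positions $\mathcal I$ *separates* two sets of words $\mathcal A,\mathcal B$ if $x_{\mathcal I}\ne y_{\mathcal I}$ for all $x\in\mathcal A$ and $y\in\mathcal B$. A *key system* for a network is a family $(\mathcal A_a)_{a\in\mathbb F}$ of nonempty subsets of $\mathbb F^m$ such that every $\mathcal I_j$ separates every two of them. Its *cost* is $\max_a\log_q(1/\mu(\mathcal A_a))$. Let $\kappa$ be the minimum cost of a key system.

**Theorem 4.** *Every network satisfies $\mathsf S\ge\kappa-1$. If the network has a hub, then also*
$$\mathsf S\le\kappa+\log_2m+5.$$

**Theorem 5.** *For every $k\ge2$ and every prime power $q$,*
$$\mathsf G^+(k,q)=\Theta\Big(\min\big\{k,\sqrt k\,\log q\big\}\Big).$$

Thus, with one large client, messages of about $\sqrt k$ bits already allow a gain of order $k$. By Theorem 2, the same gain otherwise requires messages of order $k$ bits.

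### A. Proof of Theorem 4

The sets in (2) form a key system, since each client determines the key from its own messages and $\mathbf t$. Hence $\kappa\le\mathsf S+1$.

Now suppose there is a hub, and take a key system of cost $\kappa$. We first find a small subspace $Z$ with $\mathcal A_a+Z=\mathbb F^m$ for every $a$, adapting the usual construction of linear covering codes [15]. Put $u_a(Z)=1-\mu(\mathcal A_a+Z)$ and $u(Z)=\sum_au_a(Z)$.

Let $Z$ be spanned by $t_0=\lceil\kappa\rceil+3$ independent uniform vectors. Choosing one nonzero coefficient vector on each line through the origin of $\mathbb F^{t_0}$ gives at least $q^{t_0-1}$ elements $z$ of $Z$ that are pairwise independent and uniform on $\mathbb F^m$. For fixed $x$ and $a$, the number of these with $x-z\in\mathcal A_a$ has mean at least $q^2$ and variance at most its mean. By Chebyshev's inequality, it vanishes with probability at most $q^{-2}$. Some choice of $Z$ therefore has $u(Z)\le1/q$.

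If we adjoin a uniform vector $v$ to $Z$, a word $x$ stays uncovered only if both $x$ and $x-v$ were uncovered. Hence
$$\mathbb E\,u(Z+\mathbb Fv)\le\sum_au_a(Z)^2\le u(Z)^2.$$
After adjoining $\lfloor\log_2m\rfloor+1$ suitable vectors, we have $u(Z)<q^{-m}$, and so $u(Z)=0$. The resulting subspace has dimension $t\le\kappa+\log_2m+5$.

If $t=m$, then $\mathsf S\le\varrho-1<t$ and we are done. Otherwise, label the $q^{m-t}$ cosets of $Z$ by elements of $\mathbb F$, using each label equally often. In each coset with label $a$, choose a representative in $\mathcal A_a$. Write $X=R+V$, where $R$ is the representative of the coset of $X$ and $V\in Z$. The hub broadcasts $V$ in $t$ transmissions, and the key is the label of the coset.

The coset is uniform and independent of $V$, so the key is uniform and secret. Client $j$ computes $R_{\mathcal I_j}=(X-V)_{\mathcal I_j}$, which determines the label because $\mathcal I_j$ separates the sets $\mathcal A_a$. ∎

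**Example 2.** Let $q=2$ and consider $\mathcal N(m,d)$ with $m-d-1=2s$. A key system is a pair of sets at distance greater than $d$. Two antipodal Hamming balls of radius $s$ form such a pair, each of size $V_s=\sum_{i\le s}\binom mi$.

Harper's theorem [16] states that the $d$-neighborhood of any set of at least $V_s$ words has at least $V_{s+d}$ words. Since $2^m-V_{s+d}=V_s$, the two balls are optimal. Hence
$$\mathsf S=m-\log_2V_s+O(\log m).$$
When the small clients hold about half of the bits, $\mathsf S_{\mathrm L}\sim m/2$ and $\mathsf S\sim(1-h_2(1/4))m\approx0.189\,m$, where $h_2$ is the binary entropy function.

### B. Proof of the Upper Bound in Theorem 5

We extract a small transversal from a key system in two ways. The first is a one-shot form of the linear programming bound of Chan [6].

**Lemma 5.** *There are numbers $z_1,\dots,z_m\ge0$ with $\sum_iz_i\le\kappa$ and $\sum_{i\in\mathcal I_j}z_i\ge1$ for every $j$.*

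*Proof.* Take a key system of cost $\kappa$. Let $A$ be uniform on $\mathbb F$ and, given $A$, let $Y$ be uniform on $\mathcal A_A$. With entropies in base $q$, put $z_i=1-H(Y_i\mid Y_1,\dots,Y_{i-1},A)$. Then $\sum_iz_i=m-H(Y\mid A)\le\kappa$. Since conditioning reduces entropy and $Y_{\mathcal I_j}$ determines $A$,
$$\sum_{i\in\mathcal I_j}z_i\ge|\mathcal I_j|-H(Y_{\mathcal I_j}\mid A)\ge I(Y_{\mathcal I_j};A)=1.\qquad∎$$

The second applies (3) to one client at a time, which removes the dependence on the total number of messages.

**Lemma 6.** *Let $\mathcal A,\mathcal B\subseteq\mathbb F^{\mathcal E}$ be nonempty, and put $\Phi(\mathcal A,\mathcal B)=-\ln(\mu(\mathcal A)\mu(\mathcal B))$. Any family of subsets of $\mathcal E$, each of size at most $k$ and each separating $\mathcal A$ and $\mathcal B$, has a transversal of size at most $\sqrt k\,\Phi(\mathcal A,\mathcal B)$.*

*Proof.* We use induction on $|\mathcal E|$. The claim is trivial for the empty family, which is the only possibility when $\mathcal E=\emptyset$. Otherwise choose a member $\mathcal I$, which is necessarily nonempty.

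Let $P,Q$ be the marginals on $\mathcal I$ of the uniform distributions on $\mathcal A,\mathcal B$. Their supports are disjoint, so the densities of these supports have product at most $1/4$. Therefore
$$\sigma=D(P\|U)+D(Q\|U)\ge\ln4>1.$$
By (3), there is a coupling $(u,v)$ of $P$ and $Q$ with $\mathbb E|\Delta(u,v)|\le\sqrt{k\sigma}\le\sqrt k\,\sigma$.

Let $\mathcal A^u=\{x_{\mathcal E\setminus\mathcal I}:x\in\mathcal A,\ x_{\mathcal I}=u\}$, and define $\mathcal B^v$ likewise. Since $\mu(\mathcal A^u)=\mu(\mathcal A)P(u)/U(u)$, and similarly for $\mathcal B^v$, we have $\mathbb E\,\Phi(\mathcal A^u,\mathcal B^v)=\Phi(\mathcal A,\mathcal B)-\sigma$. Hence some pair $(u,v)$ in the support of the coupling satisfies
$$|\Delta(u,v)|+\sqrt k\,\Phi(\mathcal A^u,\mathcal B^v)\le\sqrt k\,\Phi(\mathcal A,\mathcal B).$$

If a member $\mathcal J$ of the family avoids $\Delta(u,v)$, then $\mathcal J\setminus\mathcal I$ separates $\mathcal A^u$ and $\mathcal B^v$. By induction, these sets $\mathcal J\setminus\mathcal I$ have a transversal of size at most $\sqrt k\,\Phi(\mathcal A^u,\mathcal B^v)$. Its union with $\Delta(u,v)$ is the required transversal. ∎

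Now consider the clients that hold at most $k$ messages. By Lemma 5, the set $\{i:z_i\ge1/k\}$ is a transversal for them, of size at most $k\kappa$. Lemma 6, applied to two members of an optimal key system, gives another of size at most $2\kappa\sqrt k\ln q$. Add one message of the exceptional client to the smaller of the two. By (1), Theorem 1 and $\kappa\le\mathsf S+1\le2\mathsf S$, we obtain
$$\mathsf S_{\mathrm L}\le4\,\mathsf S\cdot\min\{k,\,2\sqrt k\ln q\}.\tag{5}$$
This proves the upper bound. ∎

### C. Proof of the Lower Bound in Theorem 5

In Section III, a client recovered the key from a single code. Here it first narrows the key down to a short list, and then shortens the list in stages. The later stages carry only short hashes of the key, so the hub can afford many alternative copies of them.

Each stage uses the following device, which is a superimposed code [17] built on a random expander.

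**Lemma 7.** *Let $N\ge2$ and $L,b\ge1$ be integers, and put $w=\lceil128\ln N\rceil$. There are sets $\mathcal G_1,\dots,\mathcal G_N\subseteq\mathbb F^{256wLb}$, each of density at least $8^{-w}$, with the following property. For a set $\mathcal T$ of positions, call $v\in[N]$ "lost" if the complement of $\mathcal T$ fails to separate $\mathcal G_v$ from some $\mathcal G_{v'}$ with $v'\ne v$. If $|\mathcal T|<wL\sqrt b/256$, then fewer than $L$ symbols are lost.*

*Proof.* Arrange the positions into *cells* of size $b$, in an array with $w$ rows and $256L$ columns. For each $v$, let $\mathcal C_v$ consist of one cell from each row, all chosen uniformly and independently. We claim that, with positive probability,
$$\Big|\bigcup_{v\in\mathcal V}\mathcal C_v\Big|\ge\frac{31}{32}\,w|\mathcal V|\qquad\text{whenever }\mathcal V\subseteq[N]\text{ and }|\mathcal V|\le L+1.\tag{6}$$
Fix $\mathcal V$ of size $j\ge1$ and reveal its $wj$ choices in turn. Given the past, each repeats an earlier cell with probability at most $1/256$. With $s=\lceil wj/32\rceil$, the probability of at least $s$ repeats is at most
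$$\binom{wj}s256^{-s}\le(e/8)^s\le e^{-s}\le N^{-4j}.$$
There are at most $N^j$ sets of size $j$, and $\sum_{j\ge1}N^{-3j}<1$. This proves the claim. Fix a choice satisfying (6).

Call a cell *low* if its content is among the first $\lceil q^b/4\rceil$ words of the sorted list, and *high* if it is among the last $\lceil q^b/4\rceil$. These two events are disjoint, and each has probability at least $1/4$. By Lemma 3 with $\gamma=1/2$, a low word and a high word differ in at least $\sqrt b/8$ positions.

Let $\mathcal G_v$ consist of the words in which all cells of $\mathcal C_v$ are high and, for every $v'\ne v$, at least $w/16$ cells of $\mathcal C_{v'}$ are low. To bound its density, condition on all cells of $\mathcal C_v$ being high. By (6), $|\mathcal C_{v'}\setminus\mathcal C_v|\ge15w/16$, so the expected number of low cells in $\mathcal C_{v'}$ is at least $15w/64$. By Hoeffding's inequality, there are fewer than $w/16$ with probability at most $e^{-2(11/64)^2w}\le N^{-4}$. A union bound over $v'$ gives $\mu(\mathcal G_v)\ge4^{-w}/2\ge8^{-w}$.

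Finally, call a cell *damaged* if it contains at least $\sqrt b/8$ positions of $\mathcal T$. Suppose $\mathcal C_v$ has fewer than $w/16$ damaged cells, and let $x\in\mathcal G_v$ and $y\in\mathcal G_{v'}$ with $v'\neq v$. Some undamaged cell of $\mathcal C_v$ is high in $x$ and low in $y$, so $x$ and $y$ differ outside $\mathcal T$. Thus $v$ is not lost.

It follows from (6) that $L$ lost symbols require at least $wL/16-wL/32=wL/32$ distinct damaged cells. This forces $|\mathcal T|\ge wL\sqrt b/256$. ∎

We call a set of messages equipped with these sets an *$(N,L,b)$-detector*. Its *size* is $256wLb$ and its *strength* is $wL\sqrt b/256$.

**The construction.** Let $k_0\ge\ell$ be an integer, and put
$$g=\min\{\sqrt{k_0},\,k_0/\ell\},\qquad\Lambda=\min\{\ell,\,k_0/\ell\}.$$
Note that $1\le\Lambda\le\sqrt{k_0}$ and $g^2=k_0\Lambda/\ell$. Define $r\ge0$ by $16^r\le\Lambda<16^{r+1}$, and put $L_i=16^i$. The messages are partitioned into detectors on levels $0,\dots,r$. Level $i$ consists of $n_i$ detectors with parameters $(N_i,L_i,b_i)$, as follows.

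| Level | $N_i$ | $b_i$ | $n_i$ |
|---|---|---|---|
| $i=r$ | $q$ | $\lceil k_0/(\ell L_r)\rceil$ | $B/\ell$ |
| $0\le i<r$ | $4L_{i+1}^2$ | $\lceil k_0/64^i\rceil$ | $B/2^i$ |

Here $B$ is a large common multiple of $\ell$ and of the numbers $2^iN_i^q$ for $i<r$.

Each detector on level $i$ is assigned a map $h:\mathbb F\to[N_i]$. On level $r$, this map is a fixed bijection. On each lower level, all $N_i^q$ maps are used equally often. For $a\in\mathbb F$, let $\mathcal A_a$ be the Cartesian product, over all detectors, of their sets $\mathcal G_{h(a)}$.

Write $w_i=\lceil128\ln N_i\rceil$. Then $\ell\le w_r\le128\ell$, and $w_i=O(i+1)$ for $i<r$. We need three estimates.

- *Density.* For every $a$, we have $\log_2(1/\mu(\mathcal A_a))\le3\sum_in_iw_i=O(B)$.
- *Size.* A detector on level $r$ has size $O(k_0)$, because $\ell L_r\le k_0$. A detector on level $i<r$ has size $O((i+1)(k_04^{-i}+16^i))$. Since $(r+1)16^r\le256^r\le k_0$, one detector from each level accounts for at most $C_1k_0$ messages in total, where $C_1$ is an absolute constant. In particular, $m\le C_1k_0B$.
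- *Strength.* The strengths on level $i<r$ sum to at least $B2^{-i}\cdot16^i\cdot8^{-i}\sqrt{k_0}/256=B\sqrt{k_0}/256$. On level $r$, they sum to at least $B\sqrt{k_0L_r/\ell}/256$. Since $L_r>\Lambda/16$, the sum on every level is at least $Bg/1024$.

**The clients.** Let $\mathcal T$ be any set of at most $Bg/4096$ messages. We construct a set $\mathcal I_{\mathcal T}$ that avoids $\mathcal T$, has size at most $C_1k_0$, and separates every two of the sets $\mathcal A_a$.

Call a detector *intact* if the number of its messages in $\mathcal T$ is less than its strength. By the third estimate, at least three quarters of the detectors on each level are intact. Put $\mathcal R_{r+1}=\mathbb F$. For $i=r,r-1,\dots,0$, select an intact detector on level $i$ whose map $h_i$ is injective on $\mathcal R_{i+1}$, and put
$$\mathcal R_i=\{a\in\mathcal R_{i+1}:h_i(a)\text{ is lost in the selected detector}\}.$$
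By Lemma 7 and injectivity, $|\mathcal R_i|<L_i$. The selection is possible on level $r$ because all maps there are bijections. It is possible on level $i<r$ because the fraction of maps that are not injective on $\mathcal R_{i+1}$ is at most $\binom{L_{i+1}}2/N_i\le1/8$. Since $L_0=1$, the process ends with $\mathcal R_0=\emptyset$.

Let $\mathcal I_{\mathcal T}$ consist of the messages of the selected detectors that lie outside $\mathcal T$. Given $a\ne a'$, take the largest $i$ with $\{a,a'\}\not\subseteq\mathcal R_i$. Both values lie in $\mathcal R_{i+1}$, so $h_i(a)\ne h_i(a')$, and at least one of these two symbols is not lost. Hence $\mathcal I_{\mathcal T}$ separates $\mathcal A_a$ and $\mathcal A_{a'}$. In particular, it is nonempty.

**The ratio.** Form a network with a hub and one client holding $\mathcal I_{\mathcal T}$ for each such $\mathcal T$. None of these sets $\mathcal T$ is a transversal, so
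$$\mathsf S_{\mathrm L}=\varrho-1\ge Bg/4096-1.$$
The sets $\mathcal A_a$ form a key system of cost $O(B/\ell)$. By Theorem 4,
$$\mathsf S\le O(B/\ell)+\log_2(C_1k_0B)+5.$$
Letting $B\to\infty$, we conclude that whenever $k\ge C_1k_0$,
$$\mathsf G^+(k,q)=\Omega(g\ell)=\Omega\big(\min\{k_0,\sqrt{k_0}\,\ell\}\big).$$

Given $k$, put $k_0=\lfloor k/C_1\rfloor$. If $k_0\ge\ell$, then $k_0\ge k/(2C_1)$ and the last display is the required bound. Otherwise $k<C_1\ell$, and Theorem 2 gives $\mathsf G^+(k,q)\ge\mathsf G(k,q)=\Omega(k)$. This completes the proof of Theorem 5. ∎

We close the section by returning to the field-size assumption of [1].

**Corollary 1.** *Over every field, every nontrivial network satisfies $\mathsf S_{\mathrm L}\le4\,\mathsf S\ln n$. If $q>n\ge4$ and $k\ge2$, the largest value of $\mathsf S_{\mathrm L}/\mathsf S$ over nontrivial networks with at most $n$ clients, each holding at most $k$ messages, is $\Theta(\min\{k,\log n\})$. The same holds if one client is exempt from the storage limit.*

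*Proof.* Draw $\lfloor\kappa\ln n\rfloor+1$ messages independently, with probabilities proportional to the numbers $z_i$ of Lemma 5. Each $\mathcal I_j$ is missed with probability less than $1/n$, so some outcome is a transversal. By (1), $\mathsf S_{\mathrm L}\le2\kappa\ln n\le4\,\mathsf S\ln n$. Together with (5), this gives the upper bounds.

For the lower bound, use the network from the proof of Theorem 2 with storage $k'=\min\{k,\lfloor\log_2n\rfloor\}$. It has at most $2^{k'}\le n$ clients. Its ratio is $\Omega(k')$ because $\log_2q\ge k'$. ∎

## V. Concluding Remarks

We have determined, up to absolute constants, the largest factor that linear protocols can lose in generating one perfect SK, for every field and every storage limit. When the number of clients is unrestricted and the field is fixed, the loss is of order $\sqrt k$, and splitting messages recovers only a bounded factor of it. Exempting one client from the storage limit changes the dependence on the field from $\sqrt{\log q}$ to $\log q$, until the loss reaches order $k$.

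Two questions remain open. First, Theorem 4 characterizes $\mathsf S$ only in the presence of a hub, and we do not know whether $\kappa$ determines it comparably well in general. Second, as a function of the number of clients alone, the largest loss over the binary field is $\Omega(\log n/\log\log n)$ by Example 1 and $O(\log n)$ by Corollary 1. We have not closed this gap.

## References

[1] T. A. Courtade and T. R. Halford, "Coded cooperative data exchange for a secret key," *IEEE Trans. Inf. Theory*, vol. 62, no. 7, pp. 3785–3795, 2016. Numbering follows arXiv:1407.0333 (2014).

[2] I. Csiszár and P. Narayan, "Secrecy capacities for multiple terminals," *IEEE Trans. Inf. Theory*, vol. 50, no. 12, pp. 3047–3061, 2004.

[3] S. El Rouayheb, A. Sprintson, and P. Sadeghi, "On coding for cooperative data exchange," in *IEEE Information Theory Workshop*, 2010.

[4] T. A. Courtade and R. D. Wesel, "Coded cooperative data exchange in multihop networks," *IEEE Trans. Inf. Theory*, vol. 60, no. 2, pp. 1136–1158, 2014.

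[5] M. Mukherjee, C. Chan, N. Kashyap, and Q. Zhou, "Bounds on the communication rate needed to achieve SK capacity in the hypergraphical source model," arXiv:1601.05377, 2016.

[6] C. Chan, "Secret key agreement for hypergraphical sources with limited total discussion," arXiv:1910.01894, 2019.

[7] H. Sun, "Secure groupcast with shared keys," arXiv:2003.11995, 2020.

[8] C. Chan, N. Kashyap, P. K. Vippathalla, and Q. Zhou, "One-shot perfect secret key agreement for finite linear sources," arXiv:1901.05817, 2019.

[9] M. Mukherjee, S. Chatterjee, and A. Sethi, "Perfect secret key generation for a class of hypergraphical sources," arXiv:2601.10697, 2026.

[10] E. Lubetzky and U. Stav, "Nonlinear index coding outperforming the linear optimum," *IEEE Trans. Inf. Theory*, vol. 55, no. 8, pp. 3544–3551, 2009.

[11] K. Marton, "A simple proof of the blowing-up lemma," *IEEE Trans. Inf. Theory*, vol. 32, no. 3, pp. 445–446, 1986.

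[12] C. Peikert, "Lattice cryptography for the Internet," in *Post-Quantum Cryptography (PQCrypto)*, 2014.

[13] A. Lenz, R. Bitar, A. Wachter-Zeh, and E. Yaakobi, "Function-correcting codes," *IEEE Trans. Inf. Theory*, vol. 69, no. 9, 2023.

[14] I. Dinur, V. Guruswami, S. Khot, and O. Regev, "A new multilayered PCP and the hardness of hypergraph vertex cover," *SIAM J. Comput.*, vol. 34, no. 5, pp. 1129–1146, 2005. The gap form and the removal of vertex weights are stated in Section 1 of arXiv:cs/0304026.

[15] G. Cohen, "A nonconstructive upper bound on covering radius," *IEEE Trans. Inf. Theory*, vol. 29, no. 3, pp. 352–353, 1983.

[16] L. H. Harper, "Optimal numberings and isoperimetric problems on graphs," *J. Combin. Theory*, vol. 1, pp. 385–393, 1966.

[17] W. H. Kautz and R. C. Singleton, "Nonrandom binary superimposed codes," *IEEE Trans. Inf. Theory*, vol. 10, no. 4, pp. 363–377, 1964.
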